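\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\F}{\mathcal F}

\title[Elementary reconstruction of supports]
{An elementary proof of support reconstruction for dependent stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kallel and Louhichi proved that five classes of stationary sequences fill out
their compact support in the Hausdorff sense, and that a support of positive
reach is then a deformation retract of a union of balls around the data. We give
short, self-contained proofs of both theorems. The first follows from one linear
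recursion, with no blocks and no coupling. Its assumptions on block concentration
and on the speed of mixing are not needed, and the thresholds are explicit in all
five cases. The second follows from the definition of the reach by maximizing one
function on one ball.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i)$ be a stationary sequence in $\R^d$ whose marginal law $\mu$ has
compact support $M$. One would like to read the topology of $M$ from the cloud
$\X_n=\{X_1,\dots,X_n\}$. Niyogi, Smale and Weinberger \cite{NSW} did this for
independent observations on a submanifold. Kallel and Louhichi \cite{KL} allowed
dependent observations and any support of positive reach. Here the \emph{reach}
of $M$ \cite{Fe} is the largest $\tau\in[0,\infty]$ such that each point at
distance less than $\tau$ from $M$ has exactly one nearest point in $M$. Our
purpose is to prove the two main theorems of \cite{KL} by simpler means.

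We write $B(x,r)$ for the closed Euclidean ball and $d_H$ for the Hausdorff
distance. A set $S\subset M$ is \emph{$\epsilon$-dense} if the balls
$B(x,\epsilon)$, $x\in S$, cover $M$. For finite $S$ this says that
$d_H(S,M)\le\epsilon$.

\begin{definition}[\cite{KL}]
The cloud $\X_n$ is \emph{$(\epsilon,\alpha)$-dense} in $M$ if
$\PP(d_H(\X_n,M)\le\epsilon)\ge1-\alpha$. The sequence is \emph{asymptotically
$(\epsilon,\alpha)$-dense} if, for each small $\epsilon>0$ and each
$\alpha\in(0,1)$, this holds for all $n$ from some \emph{threshold}
$n_0=n_0(\epsilon,\alpha)$ on.
\end{definition}

The first theorem is probabilistic. The five classes are defined in Sections
\ref{sec:ex} and \ref{sec:markov}.

\begin{theorem}\label{thm:main}
A stationary sequence with compact support $M$ is asymptotically
$(\epsilon,\alpha)$-dense in $M$, with an explicit threshold, if it is
\begin{enumerate}
\item $m$-dependent (Proposition \ref{pro:mdep}), or
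\item $m$-approximable (Proposition \ref{pro:app}), or
\item $\beta$-mixing (Proposition \ref{pro:mix}), or
\item $(L_\infty,\Psi)$-weakly dependent (Proposition \ref{pro:mix}), or
\item a Markov chain satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$
(Proposition \ref{pro:markov}).
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1.2]{KL}. There, cases (1)--(4) also carry lower
bounds on the concentration of blocks of consecutive variables, and cases (3)
and (4) require faster than exponential decay of the dependence coefficients.
The proof in \cite{KL} regards blocks of length $l$ as points of $\R^{dl}$ and
covers their support. In the mixing cases it compares the blocks with independent
ones, by Yu's lemma \cite{Yu} or by a covariance expansion, and balances their
length against their number as $n\to\infty$. Louhichi \cite{Lo} has since
obtained sharp rates under further hypotheses. The qualitative statement can also
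be reached by proving each class ergodic and invoking Birkhoff's theorem, but
that gives no threshold.

We instead look at single observations a fixed time apart. If $u_k$ is the
probability that $k$ of them all miss a given ball, then in each of the five cases
\[
u_{k+1}\le(1-\theta)u_k+\eta,
\]
with $\theta>0$ fixed and $\eta$ as small as we like. A union bound over a net,
as in \cite{NSW}, finishes the proof. For $\eta=0$ this is the classical estimate
of a hitting time, used for Markov chains in \cite[Lemma 7.2]{KL} in a form
credited to S.~Lemaire. Our observation is that, with an error term, it does all
the work of the blocks.

The second theorem is topological. For $M\subset W$, the notation $W\simeq M$
means that $W$ deformation retracts onto $M$ by a homotopy fixing $M$ pointwise.

\begin{theorem}[{\cite[Theorem 1.3]{KL}}]\label{thm:top}
Let the compact support $M$ have reach $\tau>0$, and let $0<\epsilon<r<\tau/2$.
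If $\X_n$ is $(\epsilon/2,\alpha)$-dense in $M$, then with probability at least
$1-\alpha$,
\[
\bigcup_{x\in\X_n}B(x,r)\simeq M .
\]
\end{theorem}

In \cite{KL} this is proved by thickening $M$ to a manifold with $C^{1,1}$
boundary, computing the reach of the thickening, and adapting \cite{NSW} to it.
The simplest earlier proof we know, and the closest to ours, is that of Attali
et al.\ \cite[Theorem 3]{At}, which also handles noisy samples. It takes as input
Federer's description of normal cones and the empty tangent balls that come with
it \cite[Theorem 4.8(12)]{Fe}. We keep the straight-line homotopy of
\cite{NSW,At}, and the estimate we reach is that of \cite{At}. The gain is that a
single maximization replaces both Federer's theory and the geometric argument
built on it. No outside result on sets of positive reach is used.

\subsection{Contents}
Section \ref{sec:rec} is deterministic and yields Theorem \ref{thm:top}; the rest
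of the paper does not depend on it. Section \ref{sec:bound} turns the recursion
into a bound for the Hausdorff distance. Sections \ref{sec:ex} and
\ref{sec:markov} apply this bound to the five classes and recover the
quantitative estimates of \cite{KL}. Three short verifications are left to
Section \ref{sec:proofs}.

\section{A deterministic reconstruction result}\label{sec:rec}

In this section $M\subset\R^d$ is a nonempty compact set of reach $\tau>0$, and
$d_M$ is the distance to $M$.

\subsection{Positive reach}
For $y$ in $T=\{d_M<\tau\}$, let $\pi(y)$ be the point of $M$ nearest to $y$.
Uniqueness has two standard consequences.
\begin{itemize}
\item[(P1)] \emph{The map $\pi$ is continuous on $T$.} Indeed, if $y_n\to y$ in
$T$, every cluster point of $(\pi(y_n))$ in the compact set $M$ is nearest to
$y$, hence equals $\pi(y)$.
\item[(P2)] \emph{If $w\in T$ and $y\in[\pi(w),w]$, then $\pi(y)=\pi(w)$.}
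Indeed, $y\in T$, and for all $x\in M$,
\[
\|y-x\|\ge\|w-\pi(w)\|-\|w-y\|=\|y-\pi(w)\|.
\]
\end{itemize}

The next lemma says that, seen from $y$, a point of $M$ making a right or obtuse
angle with $\pi(y)$ must be far away.

\begin{lem}\label{lem:angle}
Let $y\in T$ and $t=d_M(y)$, and let $s>0$ satisfy $t+s<\tau$. If $q\in M$ and
$\langle q-y,\pi(y)-y\rangle\le0$, then
\[
\|q-y\|^2\ge t^2+2st .
\]
\end{lem}

\begin{proof}
We may assume that $t>0$ and that $y$ is the origin. The ball $D=B(0,s)$ lies in
$T$. On $D$ consider the continuous function
\[
G(w)=d_M(w)^2-\|w\|^2=\min_{x\in M}\bigl(\|x\|^2-2\langle w,x\rangle\bigr),
\]
where the minimum is attained at $x=\pi(w)$. Let $w$ maximize $G$ on $D$, and put
$p=\pi(w)$. Since $0\notin M$, we have $p\ne0$. For $z\in D$ and
$0<\lambda\le1$, put $w_\lambda=w+\lambda(z-w)$ and $p_\lambda=\pi(w_\lambda)$.
Then
\[
G(w_\lambda)\le G(w)\le\|p_\lambda\|^2-2\langle w,p_\lambda\rangle
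=G(w_\lambda)+2\lambda\langle z-w,p_\lambda\rangle .
\]
So $\langle z-w,p_\lambda\rangle\ge0$, and letting $\lambda\to0$ gives
$\langle z-w,p\rangle\ge0$ by (P1). Thus $w$ minimizes $\langle\cdot,p\rangle$ on
$D$, that is, $w=-sp/\|p\|$. In particular $0\in[p,w]$, so $p=\pi(0)$ by (P2).
Hence $\|p\|=t$, the hypothesis on $q$ reads $\langle w,q\rangle\ge0$, and
\[
t^2+2st=G(w)\le\|q\|^2-2\langle w,q\rangle\le\|q\|^2 . \qedhere
\]
\end{proof}

\begin{remark}
The proof shows in passing that the segment from $\pi(y)$ to $y$ can be prolonged
without changing the nearest point. This fact is classical. Federer obtains it by
integrating the gradient of $d_M$ \cite[Theorem 4.8(6)]{Fe}, and Vlasov proves
its analogue for Chebyshev sets with a fixed point theorem (see \cite{Vl}). The
function $-G/2$ is Asplund's convex function \cite{As}.
\end{remark}

\subsection{The retraction}

\begin{theorem}\label{thm:det}
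If $0<r<\tau/2$ and $S\subset M$ is $r/2$-dense, then
$W=\bigcup_{x\in S}B(x,r)\simeq M$.
\end{theorem}

\begin{proof}
By the triangle inequality, $\{d_M\le r/2\}\subset W\subset T$. The homotopy
$(v,\lambda)\mapsto(1-\lambda)v+\lambda\pi(v)$ is continuous by (P1), fixes $M$
and ends in $M$. It remains to see that $[\pi(v),v]\subset W$ for every $v\in W$.

Let $v\in B(q,r)$ with $q\in S$, put $p=\pi(v)$, and cut the segment $[p,v]$ at
its point $y$ closest to $q$. Then $\|q-y\|\le r$, so
$[y,v]\subset B(q,r)\subset W$. Moving from $y$ towards $p$ does not bring us
closer to $q$, so $\langle q-y,p-y\rangle\le0$. Also $p=\pi(y)$ by (P2), and
$t=d_M(y)\le\|q-y\|\le r$. Since $t+r\le 2r<\tau$, Lemma \ref{lem:angle} applies
with $s=r$ and gives $2rt\le r^2$. Therefore $\|y-p\|=t\le r/2$, and
$[p,y]\subset\{d_M\le r/2\}\subset W$.
\end{proof}

For $\epsilon<r$ an $\epsilon/2$-dense set is $r/2$-dense, so this contains
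\cite[Theorem 2.11]{KL}. Theorem \ref{thm:top} follows by taking $S=\X_n$ on the
event $\{\X_n\subset M,\ d_H(\X_n,M)\le\epsilon/2\}$, which has probability at
least $1-\alpha$.

\begin{remark}
The argument also gives the sharp constant. If $r<\tau<\infty$, letting $s$
increase to $\tau-t$ yields $t\le\tau-\sqrt{\tau^2-r^2}$. Hence $W\simeq M$
whenever $S$ is $\delta$-dense with $\delta\le r-\tau+\sqrt{\tau^2-r^2}$. At
$r=\tau/\sqrt2$ this reads $\delta\le(\sqrt2-1)\tau$, the noiseless bound that is
found, and shown to be optimal, in \cite[Propositions 5 and 8]{At}.
\end{remark}

\section{Upper bounds for the Hausdorff distance without blocks}\label{sec:bound}

From now on $(X_i)$ is stationary, its marginal law $\mu$ has compact support
$M$, and the reach plays no role. Put
\[
\rho(\epsilon)=\inf_{x\in M}\mu(B(x,\epsilon)).
\]
This is positive for every $\epsilon>0$. Indeed, cover $M$ by finitely many balls
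of radius $\epsilon/2$ centered in $M$. Each has positive mass because $M$ is the
support, and every $B(x,\epsilon)$ with $x\in M$ contains one of them.

Let $\F_l=\sigma(X_1,\dots,X_l)$, with $\F_l$ trivial for $l\le0$.

\begin{pro}\label{pro:key}
Fix $\epsilon>0$, an integer $g\ge1$, and numbers $\theta\in(0,1]$ and
$\eta\ge0$. Suppose that for all $x\in M$ and $j\ge1$, the event
$E=\{X_j\in B(x,\epsilon/2)\}$ satisfies
\begin{equation}\label{H}
\PP(A\cap E)\ge\theta\,\PP(A)-\eta\qquad\text{for all }A\in\F_{j-g}.
\tag{H}
\end{equation}
Then, for $1\le k\le\lceil n/g\rceil$,
\begin{equation}\label{eq:key}
\PP\bigl(d_H(\X_n,M)>\epsilon\bigr)\le
\frac{(1-\theta)^k+\eta\min(k,1/\theta)}{\rho(\epsilon/4)} .
\end{equation}
\end{pro}

\begin{proof}
Fix $x\in M$. Let $A_k$ be the event that $X_1,X_{1+g},\dots,X_{1+(k-1)g}$ all
miss $B(x,\epsilon/2)$, and let $u_k=\PP(A_k)$, so that $u_0=1$. With $A=A_k$ and
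$j=1+kg$, condition \eqref{H} says that $u_k-u_{k+1}\ge\theta u_k-\eta$. By
induction,
\[
u_k\le(1-\theta)^k+\eta\sum_{i=0}^{k-1}(1-\theta)^i
\le(1-\theta)^k+\eta\min(k,1/\theta).
\]

Points of $M$ at mutual distances greater than $\epsilon/2$ are the centers of
disjoint balls of radius $\epsilon/4$, so there are at most $1/\rho(\epsilon/4)$
of them. A maximal set $N$ of such points is $\epsilon/2$-dense. Almost surely
$\X_n\subset M$, and then $d_H(\X_n,M)>\epsilon$ forces $\X_n$ to miss
$B(x,\epsilon/2)$ for some $x\in N$. Since $1+(k-1)g\le n$, summing the bound on
$u_k$ over $x\in N$ gives \eqref{eq:key}.
\end{proof}

All the thresholds below are read off from \eqref{eq:key} with
$k=\lceil n/g\rceil$, using $(1-\theta)^k\le e^{-n\theta/g}$.

\section{Asymptotically $(\epsilon,\alpha)$-dense stationary sequences}\label{sec:ex}

It remains to check \eqref{H} in each class. In this section $\epsilon>0$ and
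$\alpha\in(0,1)$ are arbitrary. Propositions \ref{pro:mdep} and \ref{pro:mix} are
proved in Section \ref{sec:proofs}.

\subsection{Stationary $m$-dependent sequences}
The sequence is \emph{$m$-dependent} if, for each $l$, the family $(X_i)_{i\le l}$
is independent of the family $(X_i)_{i>l+m}$.

\begin{pro}\label{pro:mdep}
For an $m$-dependent sequence,
\[
\PP\bigl(d_H(\X_n,M)>\epsilon\bigr)\le
\frac{(1-\rho(\epsilon/2))^{\lceil n/(m+1)\rceil}}{\rho(\epsilon/4)},
\]
and one may take
$\displaystyle n_0=\frac{m+1}{\rho(\epsilon/2)}\log\frac1{\alpha\rho(\epsilon/4)}$.
\end{pro}

\subsection{Stationary $m$-approximable sequences}
Let $(\xi_i)_{i\in\mathbb Z}$ be i.i.d.\ in a measurable space $\Sigma$ with a
distinguished point $0$, and let $X_j=f(\xi_j,\xi_{j-1},\dots)$ with $f$ real,
bounded and measurable. Following \cite{KL}, which adapts \cite{HK}, we call the
sequence \emph{$m$-approximable} if there are constants $c_m\to0$ with
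\[
|f(a,y)-f(a,z)|\le c_m|f(y)-f(z)|
\qquad(a\in\Sigma^{m+1},\ y,z\in\Sigma^{\mathbb N}).
\]
The truncation $X_j^{(m)}=f(\xi_j,\dots,\xi_{j-m},0,0,\dots)$ then satisfies
\begin{equation}\label{eq:trunc}
|X_j-X_j^{(m)}|\le2c_m\|f\|_\infty .
\end{equation}

\begin{pro}\label{pro:app}
For such a sequence, choose $m$ with $2c_m\|f\|_\infty\le\epsilon/8$. Then
\[
\PP\bigl(d_H(\X_n,M)>\epsilon\bigr)\le
\frac{(1-\rho(\epsilon/4))^{\lceil n/(m+1)\rceil}}{\rho(\epsilon/4)},
\]
and one may take
$\displaystyle n_0=\frac{m+1}{\rho(\epsilon/4)}\log\frac1{\alpha\rho(\epsilon/4)}$.
\end{pro}

\begin{proof}
The event $E'=\{|X_j^{(m)}-x|\le3\epsilon/8\}$ depends only on
$\xi_j,\dots,\xi_{j-m}$, so it is independent of $\F_{j-m-1}$. By
\eqref{eq:trunc}, $\{|X_j-x|\le\epsilon/4\}\subset E'\subset E$. For
$A\in\F_{j-m-1}$ we get
\[
\PP(A\cap E)\ge\PP(A)\PP(E')\ge\rho(\epsilon/4)\PP(A).
\]
This is \eqref{H} with $g=m+1$, $\theta=\rho(\epsilon/4)$ and $\eta=0$.
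\end{proof}

\begin{remark}
Approximation in probability, and hence the $L^p$ notion of \cite{HK}, is already
enough for asymptotic density. Suppose that for every $\gamma>0$ there are an $m$
and an $m$-dependent sequence $(Y_j)$ with
$\PP(\|X_j-Y_j\|>\epsilon/8)\le\gamma$ for all $j$. Take $g=m+1$ and
$\gamma\le\rho(\epsilon/4)/2$. The events $\{\|Y_j-x\|\le3\epsilon/8\}$,
$j=1,1+g,\dots$, are independent and have probability at least
$\rho(\epsilon/4)/2$. In the proof of Proposition \ref{pro:key} we therefore have
$u_k\le(1-\rho(\epsilon/4)/2)^k+k\gamma$. This is made arbitrarily small by
choosing first $k$ and then $\gamma$.
\end{remark}

\subsection{Stationary $\beta$-mixing and weakly dependent sequences}
The sequence is \emph{$\beta$-mixing} if
\[
\beta_g=\sup_{l\ge1}\EE\Bigl[\,\sup_{C\in\sigma(X_i,\,i\ge l+g)}
\bigl|\PP(C\mid\F_l)-\PP(C)\bigr|\Bigr]
\]
tends to $0$ as $g\to\infty$. It is \emph{$(L_\infty,\Psi)$-weakly dependent} if
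$\Psi(g)\to0$ and $|\mathrm{Cov}(U,U')|\le\Psi(g)$ whenever $U$ and $U'$ are
measurable functions, bounded by $1$, of finitely many $X_i$, with $i\le l$ for
$U$ and $i\ge l+g$ for $U'$. We write $\eta_g$ for $\beta_g$ in the first case
and for $\Psi(g)$ in the second.

\begin{pro}\label{pro:mix}
In both cases, for all $g\ge1$ and $1\le k\le\lceil n/g\rceil$,
\[
\PP\bigl(d_H(\X_n,M)>\epsilon\bigr)\le
\frac{e^{-k\rho(\epsilon/2)}+\eta_g\min\bigl(k,1/\rho(\epsilon/2)\bigr)}
{\rho(\epsilon/4)} .
\]
Choosing $g$ with $\eta_g\le\frac\alpha2\rho(\epsilon/2)\rho(\epsilon/4)$, one may
take
$\displaystyle n_0=\frac{g}{\rho(\epsilon/2)}\log\frac2{\alpha\rho(\epsilon/4)}$.
\end{pro}

Such a $g$ exists however slowly $\eta_g$ tends to $0$.

\subsection{Comparison with the blocking bounds}
The estimates of \cite{KL} involve $\rho_l$, the analogue of $\rho$ for the vector
$(X_1,\dots,X_l)$ and its support $M_l\subset\R^{dl}$. The projection of $M_l$ to
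the first factor is compact and has full $\mu$-measure, so it contains $M$. As
the projection is $1$-Lipschitz, $\rho_l\le\rho$. Propositions \ref{pro:mdep} and
\ref{pro:mix} therefore imply the upper bounds
\[
\frac{(1-\rho_{m+1}(\epsilon/2))^{\lfloor\frac12\lfloor\frac n{m+1}\rfloor\rfloor}}
{\rho_{m+1}(\epsilon/4)}
\qquad\text{and}\qquad
\frac{k\eta_g+e^{-\lfloor k/2\rfloor\rho_g(\epsilon/2)}}{\rho_g(\epsilon/4)}
\quad(kg\le n)
\]
of \cite[Propositions 4.2, 4.5 and 4.7]{KL}. In \cite[Proposition 4.4]{KL} the
truncation $X_j^{(m)}$ is taken to have support $M$ as well. The bound stated
there then follows from \eqref{eq:trunc} and Proposition \ref{pro:mdep} applied
to $(X_j^{(m)})$. Proposition \ref{pro:app} does not need the two supports to
agree.

\section{Application to stationary Markov chains}\label{sec:markov}

Let $(X_i)_{i\ge0}$ be a homogeneous Markov chain with kernel $K$. The hypotheses
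of \cite{KL} are the following.
\begin{itemize}
\item[$(\mathcal A_1)$] The chain starts from an invariant law $\mu$ with compact
support $M$.
\item[$(\mathcal A_2)$] There are a measure $\nu$ on $M$ and positive constants
$\kappa,V,b,\epsilon_0$ such that each $K(y,\cdot)$, $y\in M$, has a density at
least $\kappa$ with respect to $\nu$, and $\nu(B(x,t)\cap M)\ge Vt^b$ for all
$x\in M$ and $0<t<\epsilon_0$.
\end{itemize}
We recover \cite[Proposition 5.1]{KL} with the same constants.

\begin{pro}\label{pro:markov}
Under $(\mathcal A_1)$ and $(\mathcal A_2)$, for $0<\epsilon<\epsilon_0$,
\[
\PP\bigl(d_H(\X_n,M)>\epsilon\bigr)\le
\frac{\bigl(1-\kappa V(\epsilon/2)^b\bigr)^n}{\kappa V(\epsilon/4)^b},
\]
and one may take
$\displaystyle n_0=\frac{2^b}{\kappa V\epsilon^b}
\log\frac{4^b}{\alpha\kappa V\epsilon^b}$.
\end{pro}

\subsection{The M\"obius chain}
This chain lives on the unit circle of $\mathbb C$, with arc length $\nu$. It is
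given by
\[
X_j=\frac{X_{j-1}+\beta}{\beta X_{j-1}+1}\,\xi_j,\qquad -1<\beta<1,
\]
where the $\xi_j$ are i.i.d., independent of $X_0$, with density
$\frac1{2\pi}\frac{1-\varphi^2}{|z-\varphi|^2}$ for some $\varphi\in[0,1)$. It has
a unique invariant law $\mu$ \cite{Ka}, from which we start it. The factor in
front of $\xi_j$ has modulus one. So $K(y,\cdot)$ is a rotation of the law of
$\xi_j$, and its density is at least
$\kappa=\frac1{2\pi}\frac{1-\varphi}{1+\varphi}$. By invariance
$\mu\ge\kappa\nu$, and $M$ is the whole circle. For $x\in M$ and $0<t<2$ we have
$\nu(B(x,t)\cap M)=4\arcsin(t/2)\ge2t$. Proposition \ref{pro:markov} thus applies
with $b=1$ and $V=2$, and gives the threshold
$n_0=\frac1{\kappa\epsilon}\log\frac2{\alpha\kappa\epsilon}$ of
\cite[Proposition 5.3]{KL}.

\section{Deferred proofs}\label{sec:proofs}

In each case we verify \eqref{H} and conclude by Proposition \ref{pro:key}. Let
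$x\in M$, $E=\{X_j\in B(x,\epsilon/2)\}$ and $A\in\F_{j-g}$. By stationarity,
$\PP(E)\ge\rho(\epsilon/2)$.

\subsection{Proof of Proposition \ref{pro:mdep}}
For $g=m+1$ the events $A$ and $E$ are independent. So \eqref{H} holds with
$\theta=\rho(\epsilon/2)$ and $\eta=0$. \qed

\subsection{Proof of Proposition \ref{pro:mix}}
The difference $\PP(A\cap E)-\PP(A)\PP(E)$ vanishes if $j\le g$. Otherwise it
equals
\[
\mathrm{Cov}(\mathbf 1_A,\mathbf 1_E)
=\EE\bigl[\mathbf 1_A\bigl(\PP(E\mid\F_{j-g})-\PP(E)\bigr)\bigr].
\]
In absolute value, the left side is at most $\Psi(g)$ under weak dependence, and
the right side is at most $\beta_g$. So \eqref{H} holds with
$\theta=\rho(\epsilon/2)$ and $\eta=\eta_g$. For the stated $g$, for $n\ge n_0$
and $k=\lceil n/g\rceil$, each of the two terms of the bound contributes at most
$\alpha/2$. \qed

\subsection{Proof of Proposition \ref{pro:markov}}
By $(\mathcal A_2)$, $K(y,B(x,t))\ge\kappa Vt^b$ for $x,y\in M$ and
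$0<t<\epsilon_0$. Since $X_{j-1}\in M$ almost surely, the Markov property gives
\eqref{H} with $g=1$, $\theta=\kappa V(\epsilon/2)^b$ and $\eta=0$. Integrating
the same inequality in $y$ against the invariant law $\mu$ gives
$\rho(\epsilon/4)\ge\kappa V(\epsilon/4)^b$. \qed

\medskip
This completes the proof of Theorem \ref{thm:main}.

\end{document}
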